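# Sharp convergence rates for neural performance iteration in finite-horizon stochastic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm NNcontPI of Huré, Pham, Bachouch and Langrené, which trains one neural feedback per date from $M$ simulated trajectories. Their error bound contains a power of the network norms that grows with the horizon $N$, and an approximation term that need not vanish uniformly over the problems they consider. We prove explicit rates that require no regularity of the optimal feedback. For data of smoothness $s\in(0,2]$ in a $d$-dimensional state, NNcontPI with one softmax hidden layer and finite-precision weights has error $O\big(N^2(\log M/M)^{s/(2s+d)}\big)$. For $M$ larger than a fixed power of $N$, we prove a matching lower bound, including the factor $N^2$ and the logarithm, for every method that learns from simulated trajectory costs. For Lipschitz data the optimal exponent is thus $1/(d+2)$, whatever the horizon and the control dimension. With the original ReLU architecture we obtain the exponent $1/(d+5)$, and $1/(d+4)$ when the training laws have bounded densities.

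## 1. Introduction

Consider a state process with values in a Borel set $\mathcal X\subset[0,1]^d$, controlled over $N$ periods through

$$X_{n+1}=F_n(X_n,\alpha_n,\varepsilon_{n+1}),\qquad n=0,\dots,N-1 .$$

The noises $\varepsilon_n$ are i.i.d., and the adapted control $(\alpha_n)$ takes values in a compact convex set $\mathbb A\subset[0,1]^q$. The aim is to minimize $\mathbb E[\sum_{n<N}f_n(X_n,\alpha_n)+g(X_N)]$. With $P_n^a\varphi(x)=\mathbb E[\varphi(F_n(x,a,\varepsilon_1))]$, the value functions solve

$$V_N=g,\qquad V_n(x)=\inf_{a\in\mathbb A}\big\{f_n(x,a)+P_n^aV_{n+1}(x)\big\}.$$

The algorithm NNcontPI of Huré, Pham, Bachouch and Langrené [14] proceeds backward in time. At each date it fits a network to minimize the average cost of $M$ trajectories, which start from a training law $\mu$ and afterwards follow the networks already trained. Suppose that the data are Lipschitz and that the transitions have a bounded Lipschitz density with respect to $\mu$. The main theorem of [14, Section 4.1] then bounds the expected excess cost at date $0$ by

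$$O\Big(\frac{\rho_M^{N-1}\gamma_M^{N-1}\eta_M^{N-2}}{\sqrt M}+\max_{k<N}\ \inf_{A}\|A-a_k^{\rm opt}\|_{L^1(\mu)}\Big). \tag{1.1}$$

Here $A$ ranges over ReLU networks with one hidden layer and weight bounds $\gamma_M,\eta_M$. The quantity $\rho_M$ measures the Lipschitz constant of the dynamics, and $a^{\rm opt}$ is an optimal feedback.

Two questions are left open by (1.1). First, the assumptions give no uniform control of the second term (Remark 4.1). Second, even when this term decays like a power of $\gamma_M\eta_M$, balancing the two terms yields a rate $M^{-O(1/N)}$.

Later work on neural feedbacks has taken other directions. Generalization bounds are proved in [21, 5]. Bokanowski, Chassagneux, Scaratti and Warin [7] remove the density assumption for a global training scheme, and point out that their convergence result has no rate in the size of the network class. He, Filipović and Gonon [13] obtain the rate $(\log M/M)^{1/4}$ against a benchmark feedback that satisfies a Fourier smoothness condition, with a constant that can grow exponentially in $N$.

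In reinforcement learning, the backward scheme is known as policy search by dynamic programming [4]. Lazaric, Ghavamzadeh and Munos [18] analyze a related method for finitely many actions. They measure approximation by the loss relative to greedy policies and prove consistency for Lipschitz models. We use the same measure. Some condition of this kind is needed: if the class is only known to contain an optimal policy, errors can compound exponentially even with bounded transition densities [17]; see also [19]. For continuous actions, the rates of fitted $Q$-iteration in [1, 12] involve the control dimension. In those works a sample reveals one action, whereas NNcontPI reuses its noise for all actions.

This paper proves the following results. Let $s\in(0,2]$ be the smoothness of the data in the state, so that $s=1$ in [14].

* With one softmax hidden layer and weights stored on $O(\log M)$ bits, NNcontPI has error $O(N^2(\log M/M)^{s/(2s+d)})$. Neither the optimal feedback nor the map $F_n$ needs to be continuous. Under the Lipschitz condition of [14] on $F_n$, real weights give the same rate in $M$ (Theorem 4.2(i)–(ii)).
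* With the ReLU networks and the assumptions of [14], and $\mathbb A=[0,1]^q$, the error is $O(N^2(N/M)^{1/(d+5)}\log^2M)$. The exponent improves to $1/(d+4)$ for training laws with bounded densities (Theorem 4.2(iii)).
* The first bound is optimal in both $N$ and $M$, up to a constant, among all methods that learn from $NM$ simulated trajectory costs. The exponent $1/(d+2)$ cannot be improved even within the exact setting of [14] (Theorem 4.7).

The exponent $s/(2s+d)$ is classical for one period and two actions, that is, for classification [2]. The main work here is to show that small networks make nearly optimal choices among a continuum of actions, for costs that are not convex in the action.

For softmax networks we adapt Dudley's approximation of convex bodies by polytopes [9]; the corresponding rate for value functions is known in max-plus methods [11]. For ReLU networks we combine the sampling argument of Maurey and Barron [6], a ridge representation of Radon type (compare [20]), and the mixed dyadic decomposition of hyperbolic cross approximation [10]. The propagation of errors uses the performance difference argument of [16, 4]. The lower bounds use the methods of Assouad and Fano [23].

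Section 2 defines the networks and Section 3 recalls the algorithm. Section 4 states the results and derives the upper bounds from three lemmas. The appendices prove these lemmas and the lower bounds.

## 2. Preliminaries on neural networks

Throughout, $|\cdot|$ is the Euclidean norm and $K\ge1$ is the width.

### 2.1. ReLU networks

Let $\mathbb A=[0,1]^q$ and $\sigma(t)=1/(1+e^{-t})$. The class $\mathcal A_K$ consists of the maps $\mathcal X\to\mathbb A$ whose coordinates each have the form

$$x\mapsto\sigma\Big(c_0+\sum_{j=1}^Kc_j(w_j\cdot x+b_j)_+\Big),\qquad |w_j|\le K^3,\quad b_j\in\mathbb R,\quad\sum_{j=0}^K|c_j|\le K^3 .$$

This is the class of [14] with $\gamma=\eta=K^3$ and the output layer proposed there for a box.

### 2.2. Softmax networks

For general $\mathbb A$, the class $\mathcal G_K$ consists of the maps

$$x\mapsto\sum_{j=1}^K a_j\,\frac{e^{w_j\cdot x+b_j}}{\sum_{i=1}^Ke^{w_i\cdot x+b_i}},\qquad a_j\in\mathbb A,\quad(w_j,b_j)\in[-K^8,K^8]^{d+1}.$$

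These are mixtures of constant experts [15]. Softmax layers are used in [3] to randomize over a finite control set. Here the feedback is deterministic and the actions $a_j$ are trained.

Fix a $K^{-2}$-net $\mathbb A_K\subset\mathbb A$ with $O(K^{2q})$ points. The finite-precision class $\overline{\mathcal G}_K\subset\mathcal G_K$ is obtained by requiring $a_j\in\mathbb A_K$ and $(w_j,b_j)\in\mathbb Z^{d+1}$.

## 3. Description of the algorithm

A policy $\pi=(\pi_k)$ is a sequence of Borel maps $\mathcal X\to\mathbb A$, and $V_n^\pi(x)$ is its expected cost from state $x$ at date $n$. The *rollout cost* is

$$Y_n^\pi(x,a;\varepsilon)=f_n(x,a)+\sum_{k=n+1}^{N-1}f_k(X_k,\pi_k(X_k))+g(X_N),$$

where $X_{n+1}=F_n(x,a,\varepsilon_{n+1})$ and the later states are controlled by $\pi$.

Fix training laws $\mu_0,\dots,\mu_N$ on $\mathcal X$, a class $\mathcal A$ of networks and an optimization tolerance $\tau\ge0$.

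**NNcontPI.** For $n=N-1,\dots,0$:

1. Draw a fresh i.i.d. sample $(X^{(i)},\varepsilon^{(i)})_{i\le M}$, where $X^{(i)}\sim\mu_n$ and $\varepsilon^{(i)}$ is an independent noise path.
2. Choose measurably $\hat a_n\in\mathcal A$ that minimizes, up to $\tau$, the empirical cost

$$\hat J_n(A)=\frac1M\sum_{i=1}^MY_n^{\hat a}\big(X^{(i)},A(X^{(i)});\varepsilon^{(i)}\big).$$

The function $\hat J_n$ involves only the networks $\hat a_{n+1},\dots,\hat a_{N-1}$. The analysis in [14] takes $\tau=0$. We write $\hat V_n=V_n^{\hat a}$ and study the same error as [14]:

$$R_n=\int(\hat V_n-V_n)\,d\mu_n\ \ge0 .$$

## 4. Convergence analysis

Fix $s\in(0,2]$ and $L\ge1$. Let $\mathcal S_s(L)$ be the set of bounded Borel functions $Q$ on $\mathcal X\times\mathbb A$ that are $L$-Lipschitz in $a$ and have the following property: for every $(x,a)$ there is $p\in\mathbb R^d$ with $|p|\le L$ and

$$Q(y,a)\le Q(x,a)+p\cdot(y-x)+L|y-x|^s\qquad\text{for all }y\in\mathcal X. \tag{4.1}$$

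Condition (4.1) covers $s$-Hölder functions for $s\le1$, functions of class $C^{1,s-1}$ for $s>1$, and Lipschitz semiconcave functions for $s=2$. Note that $\mathcal S_s(L)+\mathcal S_s(L')\subset\mathcal S_s(L+L')$.

All data are Borel. We use the following assumptions, for every $n$.

**(Hd)** We have $P_n^a(x,dy)=r_n(x,a;y)\mu_{n+1}(dy)$ with $r_n\le\kappa$. Moreover, $(x,a)\mapsto P_n^a\varphi(x)$ belongs to $\mathcal S_s(L)$ for every Borel $\varphi$ with $|\varphi|\le1$.

**(HR)** We have $|f_n|\le1$, $|g|\le1$ and $f_n\in\mathcal S_s(L)$.

The last assumption is needed only for networks with real weights.

**(HF)** The functions $f_n$ and $g$ are $L$-Lipschitz, and

$$|F_n(x,a,e)-F_n(x',a',e)|\le C_F(e)\,(|x-x'|+|a-a'|),\qquad\mathbb E[C_F(\varepsilon_1)]\le\rho .$$

For bounded states and controls, and after rescaling, the assumptions of [14] imply these three with $s=1$. Necessarily $\kappa\ge1$. Under (Hd) and (HR) the Bellman minimand is continuous in $a$, so a Borel optimal feedback $a^{\rm opt}$ exists by measurable selection.

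**Remark 4.1.** These assumptions give no uniform control of the second term in (1.1). Take $d=q=1$, $\mathcal X=\mathbb A=[0,1]$, uniform training and transition laws, and $f(x,a)=a\sin(2\pi kx)/k$. The constants in the assumptions do not depend on $k$, and $a^{\rm opt}(x)=\mathbf 1\{\sin(2\pi kx)<0\}$ almost everywhere. Networks with given weight bounds are uniformly Lipschitz, so their $L^1$ distance to $a^{\rm opt}$ tends to $1/2$ as $k\to\infty$.

From now on, $C$ denotes a constant that depends only on $d,q,s,L$, on $\rho$ when (HF) is used, and on a bound for the training densities when one is assumed. It never depends on $N$, $M$, $K$ or $\kappa$.

### 4.1. Rates for performance iteration

**Theorem 4.2.** *Assume (Hd) and (HR). Let $M\ge3$ and $0\le n<N$.*

*(i) For $\mathcal A=\overline{\mathcal G}_K$ with $K=\lceil(M/\log M)^{d/(2s+d)}\rceil$,*

$$\mathbb E[R_n]\le C\kappa N^2\Big(\frac{\log M}{M}\Big)^{\frac s{2s+d}}+\kappa N\tau .$$

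*(ii) Assume also (HF). For $\mathcal A=\mathcal G_K$ with $K=\lceil(M/(N\log M))^{d/(2s+d)}\rceil$,*

$$\mathbb E[R_n]\le C\kappa N^2\Big(\frac{N\log M}{M}\Big)^{\frac s{2s+d}}+\kappa N\tau .$$

*(iii) Assume also (HF), $s=1$ and $\mathbb A=[0,1]^q$. Let $d_*=d+2$ if all the $\mu_k$ have bounded Lebesgue densities, and $d_*=d+3$ otherwise. For $\mathcal A=\mathcal A_K$ with $K=\lceil(M/N)^{d_*/(d_*+2)}\rceil$,*

$$\mathbb E[R_n]\le C\kappa N^2\Big(\frac NM\Big)^{\frac1{d_*+2}}\log^2M+\kappa N\tau .$$

*In each case and for every $\beta\in(0,1)$, with probability at least $1-\beta$, $R_n$ is at most the stated bound plus $6\kappa N^2\sqrt{\log(N/\beta)/M}$.*

**Comment.** No approximation term remains, and the exponent of $M$ depends on neither $N$ nor $q$. Assumption (Hd) places no condition on $\mu_0$. Choosing $\mu_0=\delta_{x_0}$ therefore bounds $\hat V_0(x_0)-V_0(x_0)$ at a given initial state.

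The proof uses one lemma on estimation and two on approximation. Put

$$\hat Q_n(x,a)=f_n(x,a)+P_n^a\hat V_{n+1}(x),\qquad\mathcal E_n^{\rm esti}=\sup_{A\in\mathcal A}\Big|\hat J_n(A)-\int\hat Q_n(x,A(x))\,\mu_n(dx)\Big| .$$

**Lemma 4.3.** *Let $2\le K\le M$. Conditionally on the samples used after date $n$, the expectation of $\mathcal E_n^{\rm esti}$ is at most*

* *$CN\sqrt{K\log M/M}$ if $\mathcal A=\overline{\mathcal G}_K$;*
* *$CN\sqrt{NK\log M/M}$ if (HF) holds and $\mathcal A=\mathcal G_K$ or $\mathcal A_K$.*

**Proof.** See Appendix A. $\square$

For a cost $Q$ and a probability measure $\mu$ on $\mathcal X$, define

$$\mathcal E^{\rm approx}(\mathcal A;Q,\mu)=\inf_{A\in\mathcal A}\int\Big[Q(x,A(x))-\min_{a\in\mathbb A}Q(x,a)\Big]\mu(dx).$$

**Lemma 4.4.** *For all $B>0$, $Q\in\mathcal S_s(B)$, $\mu$ and $K\ge2$,*

$$\mathcal E^{\rm approx}(\overline{\mathcal G}_K;Q,\mu)\le CBK^{-s/d}.$$

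**Proof.** See Appendix B. $\square$

**Lemma 4.5.** *Let $\mathbb A=[0,1]^q$. For all $B>0$, $Q\in\mathcal S_1(B)$, $\mu$ and $K\ge2$,*

$$\mathcal E^{\rm approx}(\mathcal A_K;Q,\mu)\le CBK^{-1/d_*}\log^2K$$

*with $d_*=d+3$. If $\mu$ has a bounded Lebesgue density, one may take $d_*=d+2$.*

**Proof.** See Appendix C. $\square$

**Proof of Theorem 4.2.** If $K=1$ in (ii) or (iii), the claim follows from $R_n\le4N$. We may therefore assume $2\le K\le M$.

*Step 1: error at one date.* Let

$$\Delta_k(x)=\hat Q_k(x,\hat a_k(x))-\min_a\hat Q_k(x,a)\ge0 .$$

Since $\hat a_k$ minimizes $\hat J_k$ up to $\tau$,

$$\int\Delta_k\,d\mu_k\le2\mathcal E_k^{\rm esti}+\mathcal E^{\rm approx}(\mathcal A;\hat Q_k,\mu_k)+\tau . \tag{4.2}$$

We have $|\hat V_{k+1}|\le N$, so (Hd) and (HR) give $\hat Q_k\in\mathcal S_s(2NL)$. This holds for every outcome of the later training steps. Lemmas 4.4 and 4.5 thus apply with $B=2NL$.

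*Step 2: propagation.* Because $\hat V_k(x)=\hat Q_k(x,\hat a_k(x))$,

$$\hat V_k(x)-V_k(x)\le\Delta_k(x)+\hat Q_k(x,a_k^{\rm opt}(x))-V_k(x)=\Delta_k(x)+P_k^{a_k^{\rm opt}(x)}(\hat V_{k+1}-V_{k+1})(x).$$

Let $\nu_k$ be the law at date $k$ of the optimal process started from $\mu_n$ at date $n$. Iterating the inequality gives $R_n\le\sum_{k=n}^{N-1}\int\Delta_k\,d\nu_k$. For $k>n$, the law $\nu_k$ is a mixture of the measures $P_{k-1}^a(x,\cdot)$, each of which is at most $\kappa\mu_k$. Hence

$$R_n\le\kappa\sum_{k=n}^{N-1}\int\Delta_k\,d\mu_k . \tag{4.3}$$

*Step 3: choice of the width.* By (4.2), (4.3) and the three lemmas, $\mathbb E[R_n]-\kappa N\tau$ is at most $C\kappa N^2$ times

$$\sqrt{\frac{K\log M}M}+K^{-s/d},\qquad\sqrt{\frac{NK\log M}M}+K^{-s/d},\qquad\sqrt{\frac{NK\log M}M}+K^{-1/d_*}\log^2K$$

in cases (i), (ii) and (iii) respectively. The stated values of $K$ give the bounds in expectation.

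Since $|Y_k^\pi|\le2N$, changing one sample at date $k$ changes $\mathcal E_k^{\rm esti}$ by at most $4N/M$. By the bounded differences inequality [8], $\mathcal E_k^{\rm esti}$ exceeds its conditional mean by more than $N\sqrt{8\log(N/\beta)/M}$ with probability at most $\beta/N$. A union bound over $k$, together with (4.2) and (4.3), proves the last assertion. $\square$

### 4.2. Optimality of the rates

**Definition 4.6.** A *rollout query* is a triple $(n,x,\pi)$. Its answer is the whole function $a\mapsto Y_n^\pi(x,a;\varepsilon)$ for a fresh noise path $\varepsilon$. A *rollout method* makes such queries, possibly adaptively and at random, and returns a policy $\hat\pi$. It may know $\mathcal X$, $\mathbb A$, the costs and the training laws, but it learns about the dynamics only from the answers. Its error is $R_0=\int(V_0^{\hat\pi}-V_0)\,d\mu_0$.

Whatever the class $\mathcal A$, NNcontPI is a rollout method with $NM$ queries.

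**Theorem 4.7.** *Let $\mathbb A=[0,1]^q$, $\kappa=8$ and $L=8(1+\sqrt d)$. There is $c=c(d,s)>0$ such that the following holds for every rollout method with $NM$ queries.*

*(i) If $N\ge2$ and $M\ge N^{(8s+4d)/\min(s,1)}$, there is a problem satisfying (Hd) and (HR) for which*

$$\mathbb E[R_0]\ge cN^2\Big(\frac{\log M}M\Big)^{\frac s{2s+d}} .$$

*(ii) If $s\ge1$, then for all $N,M\ge1$ there is a time-homogeneous problem satisfying (Hd), (HR) and (HF) with $C_F\equiv1$ for which*

$$\mathbb E[R_0]\ge c\,(NM)^{-\frac s{2s+d}} .$$

*This problem has state space $[0,1]^d$, uniform training laws, and a transition density that is $L$-Lipschitz in $x$ and in $a$.*

**Proof.** See Appendix D. $\square$

**Comment.** In the stated range of $M$, Theorems 4.2(i) and 4.7(i) determine the minimax error under (Hd) and (HR) up to a factor independent of $N$ and $M$, and NNcontPI attains it. For $s=1$, the problems in part (ii) satisfy all the assumptions of [14] with fixed constants. In that setting and at any fixed horizon, Theorem 4.2(i)–(ii) is optimal up to the logarithm.

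**Remark 4.8.** The lower bounds concern rollout access. They do not apply to methods that evaluate the transition density, such as [22], or that replay one noise path from many initial states. They are also worst-case statements. For a particular problem with a very regular optimal feedback, (1.1) or the bound of [13] can be smaller.

## 5. Conclusion

When the transitions have a bounded and regular density, performance iteration converges at a rate whose exponent does not depend on the horizon, however irregular the optimal feedback is. With finite-precision softmax networks it is minimax optimal among rollout methods.

For the ReLU class of [14], we do not know whether the exponents $1/(d+4)$ and $1/(d+5)$ can be raised to $1/(d+2)$. We have not determined the best dependence on $\kappa$, or the best power of $N$ for time-homogeneous problems under (HF). Smoothness $s>2$, the Hybrid-Now algorithm of [14], and the cost of reaching the tolerance $\tau$ are not treated here.

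## Appendix A. Proof of Lemma 4.3

Condition on the later samples. For a fixed feedback $A$, the quantity $\hat J_n(A)$ is an average of $M$ i.i.d. variables bounded by $2N$, with mean $\int\hat Q_n(x,A(x))\mu_n(dx)$. By Hoeffding's lemma and the maximal inequality [8], the largest absolute deviation over $\mathcal N$ fixed feedbacks has expectation at most

$$2N\sqrt{2\log(2\mathcal N)/M}. \tag{A.1}$$

Since $\log|\overline{\mathcal G}_K|\le CK\log K$, the first claim follows. Now assume (HF).

*Step 1: covering numbers.* We show that for $t\le1/2$, both $\mathcal G_K$ and $\mathcal A_K$ have $t$-covers in the supremum norm, made of $\mathbb A$-valued maps, with $\log\mathcal N\le CK\log(K/t)$.

The softmax map is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$. For $\mathcal G_K$ it therefore suffices to discretize the parameters with mesh $t/C$.

For $\mathcal A_K$, let $b_*=\sqrt dK^3$. Replacing a bias below $-b_*$ by $-b_*$ changes nothing on $[0,1]^d$. Replacing a bias above $b_*$ by $b_*$ changes the neuron by a constant. Each coordinate thus equals $\sigma(c+\Phi)$, where $c\in\mathbb R$, all parameters of $\Phi$ are bounded by $b_*$, and $|\Phi|\le2b_*K^3$. Truncating $c$ at $\pm(2b_*K^3+\log(C/t))$ changes the output by at most $t/C$. A parameter grid of mesh $t/(CK^4)$ then gives the cover.

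*Step 2: sensitivity of a rollout.* All networks in both classes are $\Gamma$-Lipschitz, with $\Gamma=CK^8$. Run two trajectories from $x$ with the same noise and first actions $a$ and $a'$. Let $D_k$ be the sum of the distances between their states and between their actions at date $k$, with no action term at date $N$. Then

$$D_n=|a-a'|,\qquad D_{k+1}\le(1+\Gamma)\,C_F(\varepsilon_{k+1})\,D_k .$$

Consequently $a\mapsto Y_n^{\hat a}(x,a;\varepsilon)$ has a Lipschitz constant $G(\varepsilon)$, uniform in $x$. By independence of the noises,

$$\mathbb E[G]\le2NL\big((1+\Gamma)(1+\rho)\big)^N .$$

*Step 3: conclusion.* Take $t=M^{-1}((1+\Gamma)(1+\rho))^{-N}$. Replacing $\mathcal A$ by its $t$-cover costs at most $2t\,\mathbb E[G]\le4NL/M$ in expectation. Since $K\le M$, the cover satisfies $\log\mathcal N\le CNK\log M$. The second claim follows from (A.1). $\square$

## Appendix B. Proof of Lemma 4.4

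By scaling, take $B=1$. Write $v(x)=\min_aQ(x,a)$. Since $Q-v\le\sqrt q$, we may assume that $K$ exceeds any fixed constant. Set

$$h=K^{-1/d},\qquad\lambda=h^{s-2}\ge1,\qquad\delta=h^s=\lambda h^2\ge K^{-2}.$$

*Step 1: quadratic majorants.* For each $x\in\mathcal X$, choose a minimizer $a_x$ of $Q(x,\cdot)$ and a vector $p_x$ as in (4.1) at $(x,a_x)$. Only finitely many of these will enter the network, so measurability plays no role. Since $t^s\le\delta+\lambda t^2$ for all $t\ge0$,

$$u_x(y):=v(x)+p_x\cdot(y-x)+\lambda|y-x|^2+\delta\ \ge\ Q(y,a_x)\ \ge\ v(y). \tag{B.1}$$

Put $z_x=x-p_x/(4\lambda)\in[-\frac14,\frac54]^d$. For $x,y\in\mathcal X$,

$$\begin{aligned}[u_x(y)-v(y)]+[u_y(x)-v(x)]&=(p_x-p_y)\cdot(y-x)+2\lambda|x-y|^2+2\delta\\&=4\lambda(z_x-z_y)\cdot(x-y)-2\lambda|x-y|^2+2\delta\\&\le2\lambda|z_x-z_y|^2+2\delta .\end{aligned}$$

Both brackets are nonnegative, so each of them satisfies this bound.

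*Step 2: selection of $K$ actions.* Divide $[-\frac14,\frac54]^d$ into $\lfloor K^{1/d}\rfloor^d$ cubes, of side at most $3h$. In each cube that contains some $z_x$, keep one such $x$. Repeating points if necessary, we obtain $x_1,\dots,x_K$. Every $z_y$ is within $3\sqrt d\,h$ of some $z_{x_j}$, so Step 1 gives

$$\min_ju_{x_j}(y)\le v(y)+(18d+2)\delta,\qquad y\in\mathcal X. \tag{B.2}$$

*Step 3: affine scores.* The functions $u_{x_j}$ have the same quadratic part. For $\xi\in[0,1]^K$, the scores

$$\ell_j(y)=\delta^{-1}\big(\lambda|y|^2+v(x_1)-u_{x_j}(y)\big)+\xi_j$$

are therefore affine. By (4.1) the oscillation of $v$ is at most $C$, so their coefficients are bounded by $C\lambda/\delta\le CK^2$. If $j(y)$ maximizes $\ell_j(y)$, then $u_{x_{j(y)}}(y)\le\min_ju_{x_j}(y)+\delta$. By (B.1) and (B.2),

$$Q(y,a_{x_{j(y)}})\le v(y)+(18d+3)\delta . \tag{B.3}$$

Draw $\xi$ uniformly. For a fixed $y$, the probability that two of the scores are within $K^{-4}$ of each other is at most $\binom K2\cdot2K^{-4}\le K^{-2}$. By Fubini's theorem, we can fix $\xi$ so that the set $E$ of such points $y$ satisfies $\mu(E)\le K^{-2}$.

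*Step 4: the network.* Let $(w_j,b_j)$ be the coefficients of $K^5\ell_j$ rounded to the nearest integers. They are bounded by $CK^7\le K^8$. Let $a_j\in\mathbb A_K$ be within $K^{-2}$ of $a_{x_j}$. This defines $A\in\overline{\mathcal G}_K$.

For $y\notin E$, the rounded score of index $j(y)$ exceeds all the others by at least $K-d-1$. Hence

$$|A(y)-a_{x_{j(y)}}|\le K^{-2}+\sqrt q\,Ke^{d+1-K}\le C\delta .$$

Using (B.3) outside $E$ and $Q-v\le\sqrt q$ on $E$, we get $\int[Q(y,A(y))-v(y)]\,\mu(dy)\le C\delta=CK^{-s/d}$. $\square$

## Appendix C. Proof of Lemma 4.5

Let

$$T(t)=(1-|t|)_+=(t+1)_+-2t_++(t-1)_+ .$$

We use the Fourier convention $u(y)=\int\hat u(\xi)e^{i\xi\cdot y}d\xi$. We first represent a band-limited function as the mean of a random network with three neurons.

**Lemma C.1.** *Let $\nu$ be a probability measure on $[0,2]^d$ such that*

$$\nu\{y:|\vartheta\cdot y-b|\le t\}\le\Lambda t\qquad\text{for all }|\vartheta|=1,\ b\in\mathbb R,\ t>0. \tag{C.1}$$

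*Let $W=\operatorname{diag}(W_1,\dots,W_d)$ with $W_i\ge1$. Let $u$ be real, with $\hat u$ bounded and supported in $\{\xi:|W^{-1}\xi|\le1\}$. Then there is a random function $\Psi(y)=c\,T(w\cdot y-b)$ such that $\mathbb E\Psi=u$ on $[0,2]^d$ and*

$$\mathbb E\|\Psi\|_{L^2(\nu)}^2\le C\Lambda\det W\,\|\hat u\|_2^2,\qquad|w|\le\max_iW_i,\qquad|c|\le C\max_iW_i\,\det W\,\|\hat u\|_\infty .$$

**Proof.** We have $\int T(t-b)e^{irb}db=\chi(r)e^{irt}$, where $\chi(r)=(\sin(r/2)/(r/2))^2\ge1/2$ for $|r|\le1$. Let $\vartheta$ be uniform on the unit sphere $\mathbb S^{d-1}$, put $w=W\vartheta$, and define

$$v_\vartheta(b)=|\mathbb S^{d-1}|\det W\int_0^1\frac{\hat u(rw)}{\chi(r)}\,r^{d-1}e^{irb}\,dr .$$

Polar coordinates give

$$u(y)=\mathbb E\int v_\vartheta(b)\,T(w\cdot y-b)\,db .$$

Plancherel's identity in $b$ and the inequality $r^{2d-2}\le r^{d-1}$ give

$$\mathbb E\|v_\vartheta\|_2^2\le C(\det W)^2\int_{|z|\le1}|\hat u(Wz)|^2dz=C\det W\,\|\hat u\|_2^2 .$$

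Since $|w|\ge1$, only the values $|b|\le l:=3\sqrt d\,|w|$ contribute when $y\in[0,2]^d$. Given $\vartheta$, draw $b$ uniformly in $[-l,l]$ and set $c=2l\operatorname{Re}v_\vartheta(b)$. Then $\mathbb E\Psi=u$, and the bounds on $w$ and $c$ hold. By (C.1), $\int T(w\cdot y-b)^2\nu(dy)\le\Lambda/|w|$. Therefore

$$\mathbb E\|\Psi\|_{L^2(\nu)}^2\le\mathbb E\big[2l\Lambda|w|^{-1}\|v_\vartheta\|_2^2\big]=6\sqrt d\,\Lambda\,\mathbb E\|v_\vartheta\|_2^2 .\qquad\square$$

We now prove Lemma 4.5. As in Appendix B, take $B=1$ and $K$ large, and write $v=\min_aQ(\cdot,a)$. Both $Q(\cdot,a)$ and $v$ are $2$-Lipschitz. Set

$$m=\big\lfloor(K/\log^{2d+2}K)^{1/d_*}\big\rfloor .$$

Since $1/m\le CK^{-1/d_*}\log^2K$, it suffices to find a network with loss at most $C/m$.

*Step 1: a shifted step feedback.* Let $X\sim\mu$, let $\zeta$ be independent of $X$ and uniform on $[0,1/m)^d$, and let $\nu$ be the law of $X+\zeta$. The density of $\nu$ is at most $m^d$.

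For a unit vector $\vartheta$, the variable $\vartheta\cdot\zeta$ has density at most $\sqrt d\,m$. Thus (C.1) always holds with $\Lambda=2\sqrt d\,m$. If $\mu$ has a bounded density, then $\nu$ has a density with the same bound, and (C.1) holds with $\Lambda=C$. In both cases,

$$\Lambda m^d\le Cm^{d_*-2}. \tag{C.2}$$

Partition $[0,2)^d$ into the cubes $I_k=(k+[0,1)^d)/m$. If $I_k$ meets $\mathcal X+[0,1/m)^d$, choose $x_k\in\mathcal X$ such that $x_k+[0,1/m)^d$ meets $I_k$, and a minimizer $a_k$ of $Q(x_k,\cdot)$. Then choose $c_k\in[-\log m,\log m]^q$ with $|\sigma(c_k)-a_k|\le\sqrt q/m$, where $\sigma$ acts coordinatewise. For the other cubes set $c_k=0$.

Let $u=\sum_kc_k\mathbf 1_{I_k}$. If $X+\zeta\in I_k$, then $|X-x_k|\le2\sqrt d/m$. Hence

$$Q\big(X,\sigma(u(X+\zeta))\big)-v(X)\le C/m . \tag{C.3}$$

In Steps 2 and 3 we treat one coordinate of $u$, still denoted by $u$.

*Step 2: frequency blocks.* With $S(\theta)=\sum_kc_ke^{-ik\cdot\theta}$, direct integration gives

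$$|\hat u(\xi)|\le Cm^{-d}\,|S(\xi/m)|\prod_{i=1}^d\min(1,m/|\xi_i|).$$

There are $(2m)^d$ coefficients, so $|S|\le Cm^d\log m$. By Parseval's identity, $\int_{[-\pi,\pi]^d}|S|^2\le Cm^d\log^2m$.

Let $D_0=[-\pi m,\pi m]$ and $D_j=\{t:2^{j-1}\pi m<|t|\le2^j\pi m\}$ for $j\ge1$. For $\mathbf j\in\mathbb N_0^d$, write $|\mathbf j|_1=\sum_ij_i$, and let $u_{\mathbf j}$ be the real function whose Fourier transform is the restriction of $\hat u$ to $\prod_iD_{j_i}$. This set lies in a box made of $2^{|\mathbf j|_1}$ periods of $S(\cdot/m)$. On it, the product of the minima is at most $C2^{-|\mathbf j|_1}$. It follows that

$$\|\hat u_{\mathbf j}\|_2^2\le C2^{-|\mathbf j|_1}\log^2m,\qquad\|\hat u_{\mathbf j}\|_\infty\le C2^{-|\mathbf j|_1}\log m . \tag{C.4}$$

Keep the $P=(\lceil\log_2K\rceil+1)^d$ blocks with $\max_ij_i\le\lceil\log_2K\rceil$, and let $\bar u$ be their sum. Summing (C.4) over the other blocks and using the density bound for $\nu$, we get

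$$\|u-\bar u\|_{L^2(\nu)}^2\le Cm^dK^{-1}\log^2m\le Cm^{-2}. \tag{C.5}$$

*Step 3: sampling.* Apply Lemma C.1 to each retained block, with $W_i=\sqrt d\,\pi m2^{j_i}$. Then $\det W=Cm^d2^{|\mathbf j|_1}$, which cancels the factor $2^{-|\mathbf j|_1}$ in (C.4). Uniformly in $\mathbf j$,

$$\mathbb E\|\Psi_{\mathbf j}\|_{L^2(\nu)}^2\le C\Lambda m^d\log^2m,\qquad|w|\le CmK,\qquad|c|\le CKm^{d+1}\log m\le CK^2 .$$

For each block, average $\lfloor K/(3P)\rfloor$ copies of $\Psi_{\mathbf j}$, all drawn independently. Let $\Phi$ be the sum of these averages. It is a ReLU network with at most $K$ neurons. For large $K$, its inner weights are at most $K^3$, and the absolute sum of its outer weights is at most $CPK^2\le K^3$. By independence, (C.2) and the choice of $m$,

$$\mathbb E\|\Phi-\bar u\|_{L^2(\nu)}^2\le\frac{CP^2\Lambda m^d\log^2m}K\le\frac{Cm^{d_*-2}\log^{2d+2}K}K\le Cm^{-2}.$$

Together with (C.5), this provides a realization for which $\|\Phi-u\|_{L^2(\nu)}\le C/m$.

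*Step 4: conclusion.* Choose such a realization for each of the $q$ coordinates. Since $\sigma$ and $Q(x,\cdot)$ are Lipschitz, (C.3) yields

$$\mathbb E\big[Q\big(X,\sigma(\Phi(X+\zeta))\big)-v(X)\big]\le C/m .$$

The same bound holds for some fixed value of $\zeta$. For this value, $x\mapsto\sigma(\Phi(x+\zeta))$ belongs to $\mathcal A_K$, because the shift changes only the biases. $\square$

## Appendix D. Proof of Theorem 4.7

### D.1. A testing lemma and a family of bumps

We use the following form of Fano's inequality.

**Lemma D.1.** *Let $\mathcal U$ be a finite set and $J\ge2$. For $\omega\in\{1,\dots,J\}^{\mathcal U}$ and $u\in\mathcal U$, let $\mathbb P_\omega$ and $\mathbb P_\omega^u$ be laws of an observation, where $\mathbb P_\omega^u$ does not depend on $\omega_u$. Let $w_{u,i}\ge0$ be functions of the observation with $\sum_{i=1}^Jw_{u,i}\le1$. With uniform averages over $\omega$ and $u$,*

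$$\operatorname*{avg}_{\omega,u}\mathrm{KL}(\mathbb P_\omega\|\mathbb P_\omega^u)\le\tfrac1{10}\log J\quad\Longrightarrow\quad\operatorname*{avg}_{\omega,u}\mathbb E_\omega[1-w_{u,\omega_u}]\ge\tfrac3{10}.$$

**Proof.** The variational formula for relative entropy and the inequality $J^w\le1+(J-1)w$ on $[0,1]$ give

$$(\log J)\,\mathbb E_\omega[w_{u,\omega_u}]\le\mathrm{KL}(\mathbb P_\omega\|\mathbb P_\omega^u)+\log\big(1+(J-1)\mathbb E_\omega^u[w_{u,\omega_u}]\big).$$

Average over $\omega_u$. By concavity, the last term averages to at most $\log(2-1/J)\le\frac35\log J$. Averaging over the remaining indices gives the claim. $\square$

Fix a nonzero smooth $\psi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$, and let $\bar\psi=\int\psi$. For an integer $m\ge1$, put

$$\psi_j(x)=\psi(2mx-j),\quad j\in\{0,\dots,m-1\}^d,\qquad\delta=c_0m^{-s}.$$

The $\psi_j$ have disjoint supports in the interior of $D=[0,\frac12]^d$.

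Consider a function $\theta=\delta\sum_jt_j\psi_j$ with $|t_j|\le1$. Its derivatives of order $k\le2$ are bounded by $C\delta m^k$. Over a distance $t$, its increments are thus at most $C\delta\min(1,mt)$, and its first-order Taylor remainders are at most $C\delta\min(mt,m^2t^2)$.

We take $c_0=c_0(d,s)\le1/2$ small enough that every such $\theta$ satisfies (4.1) with constant $1$, and is $1$-Lipschitz when $s\ge1$. Here $p=0$ if $s\le1$ and $p=\nabla\theta(x)$ otherwise. We will decrease $c_0$ further below.

### D.2. Proof of part (i)

*Step 1: the control problems.* Let

$$H=\lfloor N/2\rfloor,\qquad m=\big\lceil(M/\log M)^{1/(2s+d)}\big\rceil,\qquad J=\big\lfloor m^{\min(s,1)/2}\big\rfloor .$$

Since $M/\log M\ge\sqrt M$, the condition on $M$ gives $J\ge N$, and $\log J\ge c_1\log M$ for some $c_1=c_1(d,s)>0$. Consequently,

$$2J\delta\le1,\qquad2H\delta\le1,\qquad H(J+1)\le m^d . \tag{D.1}$$

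Let $\mathcal X=D\cup\{\dagger\}$, where $\dagger=(1,\dots,1)$ is absorbing. Let $\lambda_D$ be the uniform law on $D$, and take $\mu_k=\frac12(\lambda_D+\delta_\dagger)$ for every $k$. From a state in $D$, the process either survives and is redrawn from $\lambda_D$, or moves to $\dagger$.

With $T$ as in Appendix C and $a^1$ the first coordinate of $a$, let $\phi_i(a)=T(2Ja^1-2i+1)$ for $1\le i\le J$. At most one of these is nonzero at any $a$. Let $\mathcal U$ be the set of pairs $(k,j)$ with $0\le k<H$, so that $|\mathcal U|=Hm^d$. For $\omega\in\{1,\dots,J\}^{\mathcal U}$, the survival probability at a date $k<H$ is

$$S_k(x,a)=1-\frac1{2H}+\delta\sum_j\psi_j(x)\,\phi_{\omega_{k,j}}(a).$$

It is $1/2$ at date $H$, and $1$ afterwards. Take $f_k=0$ for $k\le H$, and let $g$ and the later $f_k$ equal $\mathbf 1_{\{\dagger\}}$. The total cost is then $(N-H)\mathbf 1\{X_{H+1}=\dagger\}$.

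The transition densities are at most $2$. With $S_k(\dagger,a)=0$,

$$P_k^a\varphi(x)=\varphi(\dagger)+S_k(x,a)\Big(\int\varphi\,d\lambda_D-\varphi(\dagger)\Big).$$

By (D.1), the choice of $c_0$ and $\operatorname{dist}(\dagger,D)\ge1/2$, both $S_k$ and $-S_k$ belong to $\mathcal S_s(4(1+\sqrt d))$. The same is true of $f_k$. Hence (Hd) and (HR) hold.

*Step 2: the error of a policy.* For a policy $\pi$ and $u=(k,j)$, set

$$w_{u,i}=\frac{m^d}{\bar\psi}\int\psi_j(x)\,\phi_i(\pi_k(x))\,\lambda_D(dx),\qquad\text{so that }\sum_iw_{u,i}\le1 .$$

Its mean survival probability at a date $k<H$ is

$$\bar S_k^\pi=1-\frac1{2H}+\delta\bar\psi\,m^{-d}\sum_jw_{(k,j),\omega_{k,j}},$$

and its cost from $\mu_0$ is $(N-H)(1-\frac14\prod_{k<H}\bar S_k^\pi)$. Some policy achieves $w_{u,\omega_u}=1$ for all $u$. Every partial product is at least $(1-\frac1{2H})^H\ge\frac12$. Telescoping the difference of the two products gives

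$$\int(V_0^\pi-V_0)\,d\mu_0\ge\frac{(N-H)H}8\,\delta\bar\psi\,\operatorname*{avg}_u(1-w_{u,\omega_u}). \tag{D.2}$$

*Step 3: the simulator.* We realize these transitions by maps $F_k$ for which the reuse of noise across actions reveals little. Split $D$ into $\ell$ Borel sets of equal volume, and call the index of the set containing $x$ its *label*.

The noise at one date consists of independent variables $U_l$, $U_{l,i}$ and $\xi_{l,i}$, for $1\le l\le\ell$ and $0\le i\le J$. The variables $U_l$ and $U_{l,i}$ are uniform on $[0,1]$, and $\xi_{l,i}\sim\lambda_D$.

From a state $x\in D$ with label $l$, the action $a$ selects the *branch* $i\ge1$ if $U_l<\phi_i(a)$, and the branch $0$ if there is no such $i$. At a date $k<H$, the process moves to $\xi_{l,i}$ if

$$U_{l,i}\le S_{k,i}(x):=1-\frac1{2H}+\delta\sum_j\psi_j(x)\mathbf 1\{\omega_{k,j}=i\},$$

and to $\dagger$ otherwise. The threshold is $1/2$ at date $H$, and $1$ afterwards. For every $\ell$, this gives the transition laws of Step 1.

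Consider a query $(n,x,\pi)$. If $n\ge H$ or $x=\dagger$, the law of the answer does not depend on $\omega$. Otherwise, let $Z_i$ indicate survival up to date $H+1$ when the first step is forced through branch $i$. The answer is a known function of $(Z_0,\dots,Z_J)$ and of the first variable $U_l$, which is independent of these bits. We may therefore assume that the method receives the bits themselves. They satisfy

$$\mathbb P(Z_i=1)=\tfrac12\,S_{n,i}(x)\prod_{n<k<H}\bar S_k^\pi\ \in\ [\tfrac14,\tfrac12]. \tag{D.3}$$

The $J+1$ trajectories use independent noise variables until two surviving ones share a label after the first step. That event has probability at most $N(J+1)^2/\ell$. By coupling, the law of the whole transcript is within $N^2M(J+1)^2/\ell$ in total variation of its law in the *ideal experiment*, in which the bits of each answer are independent with probabilities (D.3).

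The error is at most $N$, and $\ell$ can be taken arbitrarily large. It is therefore enough to prove the lower bound in the ideal experiment.

*Step 4: information.* Let $\mathbb P_\omega$ be the law of the ideal transcript, including the internal randomness of the method. For $u=(k,j)$, let $\mathbb P_\omega^u$ be its law when the bump $j$ is deleted at date $k$. For parameters in $[\frac14,\frac12]$,

$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\frac{(p-p')^2}{p'(1-p')}\le6(p-p')^2 .$$

For a fixed query $(n,x,\pi)$, deleting $u=(k,j)$ affects (D.3) in only two cases.

* If $k=n$ and $\psi_j(x)>0$, one probability changes, by at most $\delta$. This occurs for at most one $u$.
* If $k>n$, each of the $J+1$ probabilities changes by at most $\delta m^{-d}$.

By (D.1), the relative entropies of one answer, summed over $u$, are at most

$$6\delta^2\big(1+Hm^d(J+1)m^{-2d}\big)\le12\delta^2 .$$

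This holds for every query, so the chain rule applies to adaptive methods. Using $N\le3H$, we get, for every $\omega$,

$$\operatorname*{avg}_u\mathrm{KL}(\mathbb P_\omega\|\mathbb P_\omega^u)\le\frac{12\delta^2NM}{Hm^d}\le36c_0^2Mm^{-2s-d}\le36c_0^2\log M .$$

Take $c_0^2\le c_1/360$. Then Lemma D.1 applies to the weights $w_{u,i}$ of the returned policy. By (D.2), the expected error averaged over $\omega$ is at least $cN^2\delta$. Since $\delta\ge c(\log M/M)^{s/(2s+d)}$, some $\omega$ satisfies the claimed bound. $\square$

### D.3. Proof of part (ii)

*Step 1: the control problems.* Let $m=\lceil(NM)^{1/(2s+d)}\rceil$ and $\theta=\delta\sum_j\omega_j\psi_j$, with $\omega_j\in\{-1,1\}$. Take $\mathcal X=[0,1]^d$ and $f(x,a)=g(x)=x^1$.

Generate $Z(x)$ from a uniform variable by the quantile transform for the density $\frac12(1+\theta(x)\operatorname{sgn}z)$ on $[-1,1]$. This density is at least $1/4$, and its distribution function is $\frac12$-Lipschitz in $\theta(x)$. Hence

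$$|Z(x)-Z(x')|\le2|x-x'|,\qquad\mathbb E[Z(x)]=\theta(x)/2 .$$

Let $\xi$ be an independent variable with density $T$. The first coordinate of the next state is

$$\tfrac34+\tfrac18\big(\xi-(2a^1-1)Z(x)\big)\ \in\ [\tfrac12,1],$$

and the other coordinates are independent and uniform. Thus (HR) holds, and (HF) holds with $C_F\equiv1$. The transition density is

$$r(x,a;y)=4\int_{-1}^1T\big(8y^1-6+(2a^1-1)z\big)\,\big(1+\theta(x)\operatorname{sgn}z\big)\,dz .$$

It is at most $8$ and is $16$-Lipschitz in $a$. It is affine in $\theta(x)$, with a coefficient bounded by $8$. This gives (Hd) and the stated Lipschitz property.

*Step 2: reduction to testing.* After the first transition, the state stays in $\{x^1\ge\frac12\}$, where $\theta=0$. Only the action at date $0$ therefore affects the expected cost. Write $\pi_0^1$ for the first coordinate of $\pi_0$, and put

$$w_{j,1}=\frac{\int\psi_j\pi_0^1}{\int\psi_j},\qquad w_{j,-1}=1-w_{j,1}.$$

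Then

$$\int(V_0^\pi-V_0)\,dx=\frac1{16}\int\big(|\theta|-(2\pi_0^1-1)\theta\big)\,dx=\frac{\delta\bar\psi}{2^{d+3}}\operatorname*{avg}_j(1-w_{j,\omega_j}). \tag{D.4}$$

For the same reason, the answer to a query at $x$ can be simulated from the first variable $Z(x)$ without knowing $\omega$. We may assume that the method receives $Z(x)$.

Deleting the bump $j$ changes the law of $Z(x)$ only if $\psi_j(x)>0$. In that case the relative entropy is at most the $\chi^2$ divergence, which equals $\theta(x)^2\le\delta^2$. By the chain rule,

$$\operatorname*{avg}_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_\omega^j)\le NM\delta^2m^{-d}\le c_0^2 .$$

Take $c_0^2\le\frac1{10}\log2$. Lemma D.1 with $J=2$ and (D.4) show that $\mathbb E[R_0]\ge c\delta\ge c'(NM)^{-s/(2s+d)}$ for some $\omega$. $\square$
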